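# DOUBLY EXPONENTIAL EMPIRICAL RISK FROM THE LAST ITERATE OF NOISE-DECAY DP-GD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-Decay DP-GD (ND-DP-GD) shrinks its clipping threshold and its Gaussian noise at the same geometric rate. Under interpolation, it reaches empirical risk $\exp(-\tilde\Theta(n^2\epsilon^2/p))$ before the privacy accountant forces it to stop. We ask whether it has to stop there, given that it returns only its last iterate. We show that it does not. For smooth scalar-output models with square loss and a small step size, the Rényi privacy loss of the last iterate grows only *polylogarithmically* in the number of times the noise is halved. This holds on every dataset, without convexity, regularization, or projection. Under the PL\* condition, the unmodified algorithm therefore attains risk $\exp(-\exp(\Omega(n^{1/6})))$ at a fixed privacy budget, in time polynomial in the number of digits obtained. We also prove that the optimal risk under Rényi privacy is doubly exponential, and we determine its inner exponent.

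## 1 INTRODUCTION

When a model can fit its training data exactly, its sample-wise gradients vanish near a solution, so less noise is needed to mask them. Anonymous (2026) exploits this through ND-DP-GD, which multiplies the clipping threshold and the noise by a factor $q<1$ at every step. Its privacy analysis composes all the steps. Every further digit of accuracy then has the same privacy cost, and the budget runs out after about $n^2\epsilon^2/p$ digits.

In this paper, we ask whether those later digits really reveal anything about an individual. A record that disagrees with the others beyond the current scale has its gradient clipped from then on, and it exerts an almost constant force. Each record undergoes this change essentially once. Between changes, the synchronized decay makes the dynamics look the same at every scale. We prove that such a period costs very little privacy, even when it produces a great many digits.

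Our contributions are the following.

- We prove a last-iterate privacy bound for ND-DP-GD that is polylogarithmic in the training time and in the dimension. It covers non-convex neural networks.
- We deduce that risk $\Delta$ needs only $O((\ln\ln(1/\Delta))^6)$ samples, with the other parameters fixed. Composition needs order $\sqrt{\ln(1/\Delta)}$.
- We determine the optimal risk of Rényi-private learning under interpolation.

**Table 1:** Risk bounds under interpolation, with privacy parameters, dimension and conditioning fixed.

| Analysis | Risk | Method |
|---|---|---|
| Asi et al. (2022), population risk | $n^{-c}+\exp(-\tilde\Theta(n))$, any fixed $c$ | Localization |
| Anonymous (2026) | $\exp(-\tilde\Theta(n^2))$ | ND-DP-GD |
| Corollary 3.4 | $\exp(-\exp(\Omega(n^{1/6})))$ | ND-DP-GD |
| Theorem 4.1 | $\exp(-\exp(\Theta(n)))$ | Best Rényi-private algorithm |

**Notation.** We write $c$ and $K$ for sufficiently small and large absolute constants, $\Pi$ for Euclidean projection, and $x_+=\max(x,0)$.

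**Organization.** Section 2 gives the setting. Section 3 analyzes ND-DP-GD, and Section 4 treats arbitrary algorithms. The appendices contain the proofs.

### 1.1 Related Work

**Private Interpolation.** Shrinking the sensitivity as an estimate improves appears in Biswas et al. (2020) for means and in Asi et al. (2022) for interpolating convex problems. The resulting rates are at best singly exponential. Under approximate privacy, stability-based methods can solve redundant systems exactly (Thakurta & Smith, 2013; Kaplan et al., 2025), but they do not provide Rényi privacy.

**Last-Iterate Privacy.** Amplification by iteration (Feldman et al., 2018) and related methods give time-uniform bounds under strong convexity (Chourasia et al., 2021) or on bounded domains (Altschuler & Talwar, 2022; Chien & Li, 2025). For ND-DP-GD, clipping destroys strong convexity, and any fixed diameter becomes exponentially large relative to the noise. Those bounds are also linear in the Rényi order at all orders, and no bound of that form can give our risk (Remark 4.2). Watkins & Arora (2026) avoid composition by perturbing a strongly convex objective once. For unrestricted non-convex losses, hiding the iterates need not help (Annamalai, 2024).

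**Reversible Chains.** Perturbation bounds for Markov chains usually depend on mixing (Rudolf & Schweizer, 2018), which can be exponentially slow here. We use the forward and backward entropies of a conditioned walk, an idea from Sağlam (2018). Inequality (C.3) is a variant of his theorem.

## 2 BACKGROUND

For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ and parameters $w\in\mathbb R^p$, let
$$r_i(w)=f(w;x_i)-y_i,\qquad \mathcal L(w)=\frac1{2n}\sum_i r_i(w)^2 .$$
The $\mu$-PL\* condition on a set requires $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ there. On a large enough ball it implies interpolation (Lemma A.1). Two datasets are adjacent if they differ by replacing one record.

**Definition 2.1** (Mironov, 2017). An algorithm is $(\alpha,\epsilon)$-Rényi differentially private (RDP) if its output laws $P,Q$ on any adjacent datasets satisfy
$$D_\alpha(P\|Q):=\tfrac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha\le\epsilon .$$

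This implies $(\epsilon+\ln(1/\delta)/(\alpha-1),\delta)$-differential privacy for every $\delta\in(0,1)$.

**ND-DP-GD** (Anonymous, 2026, Algorithm 1) starts from a public $w_0$, sets $C_t=C_0q^t$, iterates
$$w_{t+1}=w_t-\frac\eta n\Big(\sum_i\frac{r_i\nabla r_i}{\max(1,\|r_i\nabla r_i\|/C_t)}(w_t)-C_t\sigma\xi_t\Big),\qquad \xi_t\sim\mathcal N(0,I_p),$$
and returns $w_T$. Composition shows that it is $(\alpha,2\alpha T/\sigma^2)$-RDP for all $\alpha>1$.

## 3 DOUBLY EXPONENTIAL EMPIRICAL RISK

### 3.1 Scale Invariance of Noise-Decay DP-GD

**Assumption 3.1** (Smooth Model). For every possible record, $\nabla r_i$ is $H$-Lipschitz and $0<g_{\min}\le\|\nabla r_i\|\le1$ on $\mathbb R^p$.

A trainable output bias supplies the lower bound. After rescaling, and with bounded inputs, the assumption covers linear and random feature models and two-layer softplus networks with fixed outer weights. It also covers deep smooth networks in which all parameters except the output bias are passed through $\tanh$.

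We describe the hyperparameters by
$$h=1-q,\qquad \kappa=\frac\eta h,\qquad s=\frac{\eta\sigma}{n\sqrt h}.$$
With $F(x,u)=xu/\max(1,\|xu\|)$, the update becomes
$$w_{t+1}=w_t+C_t\big(-\eta G_t+s\sqrt h\,\xi_t\big),\qquad G_t=\frac1n\sum_iF\Big(\frac{r_i(w_t)}{C_t},\nabla r_i(w_t)\Big).\tag{1}$$
From any time $t$ onward, the total drift is at most $\kappa C_t$, and the total noise has covariance at most $s^2C_t^2I$. Measured in units of $C_t$, neither bound depends on $t$.

Throughout, fix $N\ge\max\{3,n,p,T,1/h,1/g_{\min},HC_0\}$ and put $\ell=\ln N$.

### 3.2 Empirical Risk and Privacy Guarantees

**Theorem 3.2** (Empirical Risk). *Suppose Assumption 3.1 holds. Let $\mu\in(0,1]$ and $\mathcal L(w_0)\le L_0$. Set*
$$C_0=2\sqrt{L_0/\mu},\quad \Gamma=1+HC_0p,\quad \kappa=4/\mu,\quad s^2=\frac{c\mu}{\Gamma\ell},\quad \eta\le s^2/\kappa .$$
*If $\mu$-PL\* holds on the ball of radius $R=C_0(6/\mu+\sqrt p)$ about $w_0$, then $\mathcal L(w_T)\le2L_0q^{2T}$ with probability at least $1-7/N^2$.*

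*Proof.* See Appendix A, which adapts the no-clipping induction of Anonymous (2026). □

The next theorem is our main result. It assumes neither interpolation nor PL\*.

**Theorem 3.3** (Last-Iterate Privacy). *Suppose Assumption 3.1 holds, $\kappa\ge1$, $s^2\ell\le1$, and $\eta\le1/(n\sqrt T)$. For $\alpha\ge2$ and $\epsilon\in(0,1]$, the output $w_T$ is $(\alpha,\epsilon)$-RDP whenever*
$$\epsilon\ \ge\ K\,\frac{\alpha\,\kappa^8\ell^2}{n\,s^8}.$$

*Proof.* See Appendices B–D. □

In these variables, composition gives $\epsilon=2\alpha\kappa^2hT/(ns)^2$. That is linear in $hT$, which is proportional to the number of digits obtained.

**Corollary 3.4** (Doubly Exponential Risk). *Let $\mu$ and $L_0$ be public, and let $\tau\ge1$. Use the parameters of Theorem 3.2 with*
$$T=\lceil(2n\tau/\mu)^2\rceil,\qquad \eta=\frac1{n\sqrt T},\qquad N=\max\{2T,p,1/g_{\min},HC_0\}.$$
*Let $\alpha\ge2$ and $\epsilon\in(0,1]$. If $n\ge K\alpha\Gamma^4\ell^6/(\mu^{12}\epsilon)$, then ND-DP-GD is $(\alpha,\epsilon)$-RDP. On datasets satisfying the conditions of Theorem 3.2, it achieves $\mathcal L(w_T)\le2L_0e^{-\tau}$ with probability at least $1-7/N^2$.*

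*Proof.* We have $\kappa^8\ell^2/s^8=\Theta(\Gamma^4\ell^6/\mu^{12})$, $1/h\le2T$, and $\eta\le1/n\le s^2/\kappa$. Both theorems therefore apply, and $2hT=\mu\sqrt T/(2n)\ge\tau$. □

Taking $\tau$ as large as allowed gives
$$\mathcal L(w_T)\le2L_0\exp\Big(-\exp\Big(c\mu^2\big(n\epsilon/(\alpha\Gamma^4)\big)^{1/6}\Big)\Big),$$
provided the innermost exponent exceeds $K\ln(np\Gamma/(\mu g_{\min}))$. For linear and random feature models $\Gamma=1$, so $p$ may be as large as $\exp(o(n^{1/6}))$.

## 4 OPTIMAL EMPIRICAL RISK UNDER RÉNYI PRIVACY

Call a dataset *admissible* if $\mathcal L(w_0)\le1$ and $\mu$-PL\* holds on all of $\mathbb R^p$. Say that risk $\Delta$ is *achievable* if, for every model satisfying Assumption 3.1, some $(\alpha,\epsilon)$-RDP algorithm attains $\mathcal L\le\Delta$ with probability at least $1/2$ on each admissible dataset. Let $\Delta_n$ be the infimum of the achievable risks.

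**Theorem 4.1** (Optimal Risk). *Let $\alpha>1$, $\epsilon>0$, $p\ge2$, $\mu\in(0,1/3]$, and $\lambda=\alpha/(\alpha-1)$. For $n\ge6$,*
$$\Delta_n\ge\frac\mu{18}\exp\big(-2(1+\alpha\epsilon)\lambda^{\lceil\mu n\rceil}\big).\tag{2}$$
*As $n\to\infty$ with the other parameters fixed,*
$$\ln\ln(1/\Delta_n)=(1+o(1))\,\mu n\ln\lambda .$$

*Proof.* See Appendix E. The algorithm attaining this rate is not efficient. □

**Remark 4.2.** Suppose an algorithm is $(\alpha,\rho\alpha)$-RDP at *all* orders. Taking $\alpha=\lceil\mu n\rceil+1$ in (2) bounds its risk below by $\mu\exp(-O(1+\rho\lceil\mu n\rceil^2))$, as in Bun & Steinke (2016). The single exponential of earlier work is thus forced by the form of its accountant. Theorem 3.3 avoids this barrier because it covers only a finite range of orders.

## 5 CONCLUSION

ND-DP-GD can run far beyond the point at which composition exhausts its budget, and its last iterate remains private. Its risk is then doubly exponential in a power of $n$. No Rényi-private algorithm improves on the doubly exponential form.

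**Limitations and future work.** We do not know whether ND-DP-GD attains the optimal inner exponent $n$ in place of $n^{1/6}$. Our gain over composition is asymptotic: it begins at $hT\approx n\kappa^6\ell^2/s^6$, and it assumes full batches, small steps, and exact arithmetic. For nonlinear models, the risk bound still depends polynomially on $p$ through $\Gamma$. Finally, Corollary 3.4 needs $\mu\gg n^{-1/12}$, so the records must be redundant. The least eigenvalue of a full-rank tangent kernel supplies only $\mu\le1/n$ in our normalization.

## A PROOF OF THEOREM 3.2

We first recall a standard consequence of PL\*.

**Lemma A.1.** *If $\mu$-PL\* holds on the closed ball of radius $\sqrt{2\mathcal L(w)/\mu}$ about $w$, then that ball contains a zero of $\mathcal L$.*

*Proof.* Along gradient flow from $w$, we have $\frac d{dt}\sqrt{2\mathcal L/\mu}\le-\|\nabla\mathcal L\|$. The flow therefore has length at most the radius, and $\mathcal L$ decays exponentially along it. □

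Write $\|y\|_n^2=\frac1n\sum_iy_i^2$, $x_t=\|r(w_t)\|_n/C_t$, and $g_t=\nabla\mathcal L(w_t)/C_t$. Then $\|g_t\|\le x_t$. By Gaussian tail bounds and Lévy's maximal inequality, with probability at least $1-7/N^2$ the following hold for all $t$ and $i$:

1. $\|w_t-w_0\|\le\kappa C_0+sC_0(\sqrt p+2\sqrt\ell)\le R-C_0$.
2. $\langle\nabla r_i(w_t),\xi_t\rangle^2\le10\ell$ and $\|\xi_t\|^2\le10p\ell$.
3. $\sum_{j<t}(1-2h)^{t-1-j}s\sqrt h\,\langle g_j,\xi_j\rangle\mathbf 1\{x_j^2\le\mu\}\le s\sqrt{6\mu\ell}$.

For the last item, the sum is sub-Gaussian with variance proxy $s^2\mu$.

We show by induction that $x_t^2\le\mu$, starting from $x_0^2\le\mu/2$. If $x_t^2\le\mu$, Lemma A.1 gives a zero of $\mathcal L$ within $C_t$ of $w_t$. Hence $|r_i(w_t)|\le C_t$ for all $i$, and no gradient is clipped.

Let $A$ be the Jacobian of $r$ at $w_t$, and let $u=-\eta g_t+s\sqrt h\,\xi_t$. Since $\|g_t\|^2\ge\mu x_t^2$, $\eta\le1/2$, and $\eta\mu=4h$,
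$$\|r(w_t)/C_t+Au\|_n^2\le(1-4h)x_t^2+2s\sqrt h\langle g_t,\xi_t\rangle+20s^2h\ell .$$
The vector on the left has norm at most $2$. It differs from $r(w_{t+1})/C_t$ by at most $HC_0\|u\|^2/2\le11\Gamma s^2h\ell\le1$, where we used $\eta^2\le s^2h$. As $1-4h\le q^2(1-2h)$,
$$x_{t+1}^2\le(1-2h)x_t^2+2q^{-2}s\sqrt h\langle g_t,\xi_t\rangle+O(\Gamma s^2h\ell).$$
Unrolling gives $x_{t+1}^2\le\mu/2+O(s\sqrt{\mu\ell}+\Gamma s^2\ell)\le\mu$ for small $c$. Finally, $\mathcal L(w_T)\le\mu C_T^2/2=2L_0q^{2T}$. □

## B CLOSENESS OF DISTRIBUTIONS

Call two laws *$a$-close* if their Rényi divergences of order $\beta$, in both directions, are at most $\beta a^2$ for all $2\le\beta\le1/a$. This is a form of truncated concentrated privacy (Bun et al., 2018). We use the following standard facts.

- Post-processing preserves closeness. An adaptive sequence of $a_j$-close steps is $(\sum_ja_j^2)^{1/2}$-close.
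- $\mathcal N(x,\nu^2I)$ and $\mathcal N(x',\nu^2I)$ are $\|x-x'\|/\nu$-close.
- If $P,Q$ are $a$-close and $Q,R$ are $b$-close, then $P,R$ are $2(a+b)$-close. This follows from $D_\beta(P\|R)\le\frac{\beta-1/2}{\beta-1}D_{2\beta}(P\|Q)+D_{2\beta-1}(Q\|R)$ (Mironov, 2017).
- By Pinsker's inequality, $a$-close laws are within total variation $a$ when $a\le1/2$.

**Lemma B.1.** *Let $P,Q$ be equivalent laws and $Y=\ln(dP/dQ)$. If $\mathbb E\,e^{|Y-y_0|/a}\le2$ under one of the two laws, for some constant $y_0$, then they are $O(a)$-close.*

*Proof.* By symmetry, take the expectation under $Q$. Since $Y$ is sub-exponential, $\Psi(\beta)=\ln\mathbb E_Qe^{\beta(Y-\mathbb E_QY)}$ lies in $[0,O(\beta^2a^2)]$ for $|\beta|\le c/a$. The identity $\mathbb E_Qe^Y=1$ gives
$$(\beta-1)D_\beta(P\|Q)=\Psi(\beta)-\beta\Psi(1),\qquad(\beta-1)D_\beta(Q\|P)=\Psi(1-\beta)+(\beta-1)\Psi(1).\qquad\square$$

## C EXIT LAW OF A REVERSIBLE CHAIN

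**Lemma C.1.** *Let $W_0,W_1:\mathbb R^d\to[-\bar W,\bar W]$ be continuous, with $|W_1-W_0|\le\gamma$ and $\gamma\ln(2T)\le c$. Consider the chains*
$$P_\theta(x,dy)\propto\exp\big(-\|y-x\|^2/(2\nu^2)-W_\theta(y)\big)\,dy,\qquad\theta\in\{0,1\}.$$
*Start both at a point $x$ of a closed ball $\Omega$ of radius $M\ge\nu$. Let $J$ be the minimum of the exit time from $\Omega$ and a fixed $t^*\le T$. Then the two laws of $(J,X_J)$ are $a$-close, with*
$$a=O\Big(\gamma\ln(2T)\big(\bar W+d\ln(M/\nu)+\ln(2T)\big)\Big).$$

The proof occupies the rest of this appendix.

### C.1 Entropy of a Bridge

Let $u=W_1-W_0$ and $W=W_0+\theta u$ for $\theta\in[0,1]$. Let $P$ be the corresponding kernel, $\phi$ the density of $\mathcal N(0,\nu^2I)$, and $Z=\phi*e^{-W}$.

The kernel $P$ is reversible for the measure $\pi$ with density $e^{-W}Z$. It is a positive semidefinite contraction on $L^2(\pi)$, because $\phi(x-y)$ is a positive semidefinite kernel. Inner products below are in $L^2(\pi)$.

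Let $k_t(x,y)$ be the $t$-step density, relative to $\pi$, of the chain killed on leaving $\Omega$. It is symmetric, positive on $\Omega^2$, and zero elsewhere. On $\Omega^2$ we have $k_1(x,y)=\phi(x-y)/(Z(x)Z(y))$, so every $k_t$ is at most $B:=\phi(0)e^{2\bar W}$. Define
$$\Lambda_t(x,y)=\ln\big(B/k_t(x,y)\big)\ge0 .$$

Fix $x,y\in\Omega$ and $t$, and write $k=k_t(x,y)$ and $\Lambda=\Lambda_t(x,y)$. Let $\mathbb E$ refer to the killed chain conditioned on $X_0=x$ and $X_t=y$. For $1\le j<t$, the density of $X_j$ is
$$\rho_j=f_jg_j/k,\qquad f_j=k_j(x,\cdot),\qquad g_j=k_{t-j}(\cdot,y).$$
Since $\mathbb E[k/f_j(X_j)]=\int g_j\,d\pi\le1$, Jensen's inequality and symmetry give
$$\mathbb E\ln\frac B{f_j(X_j)}\le\Lambda,\qquad\mathbb E\ln\frac B{g_j(X_j)}\le\Lambda.\tag{C.1}$$

For $1\le j\le t-2$, set
$$\delta_j^+=\mathbb E\ln\frac{g_{j+1}(X_{j+1})}{g_j(X_j)},\qquad\delta_j^-=\mathbb E\ln\frac{f_j(X_j)}{f_{j+1}(X_{j+1})},\qquad\delta_j=\delta_j^++\delta_j^- .$$
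The numbers $\delta_j^\pm$ are the mean KL divergences from $P$ of the forward and backward bridge transitions, so they are nonnegative. Telescoping and (C.1) give $\sum_j\delta_j\le2\Lambda$.

The pair $(X_j,X_{j+1})$ has law $k^{-1}f_j(z)g_{j+1}(z')\,\pi(dz)P(z,dz')$. By Jensen's inequality,
$$\langle\sqrt{\rho_j},P\sqrt{\rho_{j+1}}\rangle=\mathbb E\sqrt{\frac{g_j(X_j)f_{j+1}(X_{j+1})}{f_j(X_j)g_{j+1}(X_{j+1})}}\ge e^{-\delta_j/2}.$$
For unit vectors $v,v'$, a positive semidefinite contraction satisfies $\langle v,Pv'\rangle^2\le\langle v,Pv\rangle$ and $\langle v,Pv'\rangle\le1-\|v-v'\|^2/4$. Therefore
$$\langle\sqrt{\rho_j},P\sqrt{\rho_j}\rangle\ge e^{-\delta_j},\qquad\|\sqrt{\rho_j}-\sqrt{\rho_{j+1}}\|^2\le2\delta_j.\tag{C.2}$$

Reversibility and the AM–GM inequality give
$$k_{t+1}(x,y)=\tfrac12\big(\langle f_j,Pg_j\rangle+\langle g_j,Pf_j\rangle\big)\ge k\,\langle\sqrt{\rho_j},P\sqrt{\rho_j}\rangle .$$
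Choose $j$ with $\delta_j\le2\Lambda/(t-2)$. For all $t\ge3$ and $x,y\in\Omega$, we obtain
$$1-\frac{k_{t+1}(x,y)}{k_t(x,y)}\le\frac{6\Lambda_t(x,y)}t.\tag{C.3}$$

### C.2 Bridge Marginals Are Almost Stationary

Fix $3\le j\le t-3$ and $z\in\Omega$. The functions $\tilde f=f_j/Pf_j(z)$ and $\tilde g=g_j/Pg_j(z)$ are probability densities relative to $P(z,\cdot)$. At $z$,
$$\frac{P\rho_j}{\rho_j}=\frac{Pf_j}{f_j}\cdot\frac{Pg_j}{g_j}\cdot P(\tilde f\tilde g),$$
and hence
$$\Big(1-\frac{P\rho_j}{\rho_j}\Big)_+\le\Big(1-\frac{Pf_j}{f_j}\Big)_++\Big(1-\frac{Pg_j}{g_j}\Big)_++\big(1-P(\tilde f\tilde g)\big)_+ .$$
By (C.3) and (C.1), the first two terms have $\rho_j$-means at most $6\Lambda/j$ and $6\Lambda/(t-j)$.

For the third, let $\mathsf H(\tilde f)=P\big((\sqrt{\tilde f}-1)^2\big)(z)$. This squared Hellinger distance is at most $2$, and it is at most the corresponding KL divergence. We have
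$$1-P(\tilde f\tilde g)\le1-\Big(P\sqrt{\tilde f\tilde g}\Big)^2\le P\Big(\big(\sqrt{\tilde f}-\sqrt{\tilde g}\big)^2\Big)\le2\mathsf H(\tilde f)+2\mathsf H(\tilde g).$$

The density $\tilde g$ describes the forward bridge transition from $X_{j-1}=z$, so $\int\rho_{j-1}\mathsf H(\tilde g)\,d\pi\le\delta_{j-1}$. Using $\rho_j\le2\rho_{j-1}+2(\sqrt{\rho_j}-\sqrt{\rho_{j-1}})^2$ and (C.2), we get $\int\rho_j\mathsf H(\tilde g)\,d\pi\le10\delta_{j-1}$. Likewise, $\tilde f$ describes the backward transition from $X_{j+1}=z$, and $\int\rho_j\mathsf H(\tilde f)\,d\pi\le10\delta_j$.

Both $\rho_j$ and $P\rho_j$ integrate to one. Consequently,
$$\sum_{j=3}^{t-3}\|P\rho_j-\rho_j\|_{L^1(\pi)}=2\sum_{j=3}^{t-3}\int(\rho_j-P\rho_j)_+\,d\pi=O(\Lambda\ln(2t)).\tag{C.4}$$

### C.3 Proof of Lemma C.1

The $\theta$-derivative of the log transition density from $z$ to $z'$ is $Pu(z)-u(z')$. Thus
$$\partial_\theta\ln\big(k_t(x,y)\pi(y)\big)=u(x)-u(y)+\sum_{j=0}^{t-1}\mathbb E(Pu-u)(X_j).$$
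For $3\le j\le t-3$, the $j$-th term equals $\int u\,(P\rho_j-\rho_j)\,d\pi$. There are at most five other terms, each bounded by $2\gamma$. Since also $|\partial_\theta\ln\pi|\le2\gamma$, (C.4) gives
$$|\partial_\theta\Lambda_t|=O\big(\gamma\ln(2T)\big)(1+\Lambda_t).$$
By Gronwall's inequality, $\ln(k_t\pi)$ changes by $O(\gamma\ln(2T))(1+\Lambda_t^0)$ between $\theta=0$ and $\theta=1$. Here $\Lambda_t^0$ is the value at $\theta=0$.

Now consider $(J,X_{J-1},X_J)$, the case $t^*=0$ being trivial. On $\{J=t+1\}$ with $t\ge1$, its law is $k_t(x,y)\pi(dy)P(y,dy')$ times an indicator that does not depend on $\theta$. The last transition changes the log density by at most $2\gamma$. The log likelihood ratio is therefore $O(\gamma\ln(2T))(1+\Lambda^*)$ in absolute value, where $\Lambda^*=\Lambda^0_{J-1}(x,X_{J-1})$, and $\Lambda^*=0$ if $J=1$.

Under $P_0$, summing over $t$ gives, for $b>0$,
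$$\mathbb P(\Lambda^*>b)\le TB\pi(\Omega)e^{-b}\le Te^{4\bar W}(M/\nu)^de^{-b}.$$
Lemma B.1 completes the proof. □

## D PROOF OF THEOREM 3.3

Put $a=\kappa^4\ell/(ns^4)\ge1/n$. The hypothesis reads $K\alpha na^2\le\epsilon$. It implies $\alpha a\le1/K$ and $N\ge n\ge K$. It also implies
$$h\le\eta\le\tfrac12,\qquad\kappa\eta\le s^2,\qquad\kappa\le N,\qquad1/s\le N.$$
For $g_{\min}\le\|u\|,\|u'\|\le1$, the clipping map satisfies
$$\|F(x,u)-F(x',u')\|\le|x-x'|+2N\|u-u'\|.\tag{D.1}$$
Indeed, projection onto the unit ball is nonexpansive and obeys $\|\Pi y-\Pi y'\|\le2\|y-y'\|/\max(1,\|y\|)$.

Fix adjacent datasets $\mathcal D,\mathcal D'$, which together contain $n+1$ records. We divide each run into stages and reveal the state $(t,w_t)$ at the end of every stage. The stages exist only in the analysis.

Let $m=\lceil60\ell/h\rceil$, so that $q^m\le N^{-60}$. The first stage consists of $\min(m,T)$ steps. By Gaussian composition, its two laws are $O(\kappa\sqrt\ell/(ns))$-close, hence $O(a)$-close.

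### D.1 Definition of a Later Stage

Translate and rescale so that the stage begins at time $0$ with $w_0=0$ and $C_t=q^t$. Let $T'$ be the number of remaining steps. Since $m$ steps have passed, each $\nabla r_i$ is now $N^{-59}$-Lipschitz.

**Coordinates.** Among the $n+1$ records, call $i$ *active* if $|r_i(0)|\le N^3$, and let $I$ be the active set. Write $A_i=\nabla r_i(0)$, and let $A$ have rows $A_i$ for $i\in I$. Let $E$ be spanned by the right singular vectors of $A$ whose singular values exceed $N^{-20}$. Put $d=\dim E$ and $\Pi_\perp=\mathrm{Id}-\Pi_E$, and let $A^\dagger$ be the pseudoinverse of $A\Pi_E$.

On the ball $\mathcal B=\{\|w\|\le N^2\}$, the remainder $\mathcal R(w)=r_I(w)-r_I(0)-Aw$ is $N^{-56}$-Lipschitz. Define on all of $\mathbb R^p$
$$\bar r(w)=r_I(0)+Aw+\mathcal R(\Pi_{\mathcal B}w),\qquad\Phi(w)=A^\dagger\bar r(w)+\Pi_\perp w,\qquad e(w)=(\mathrm{Id}-AA^\dagger)\bar r(w).$$
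Then $\bar r=r_I$ on $\mathcal B$, and $e$ is $2N^{-20}$-Lipschitz. The map $\Phi-\mathrm{Id}$ is $N^{-30}$-Lipschitz, so $\Phi$ is a bijection with a $2$-Lipschitz inverse. All these objects are common to the two datasets.

Write $\Phi(w_t)=C_tv_t+z_t$ with $v_t\in E$ and $z_t\in E^\perp$. Then
$$\bar r(w_t)=C_tAv_t+e(w_t).\tag{D.2}$$

**Forces.** For active $i$, let $U_i:E\to\mathbb R$ be the Huber function with $U_i(0)=0$ and $\nabla U_i(v)=\Pi_EF(\langle A_i,v\rangle,A_i)$. For inactive $i$, let $b_i=\operatorname{sign}(r_i(0))A_i/\|A_i\|$ and $U_i(v)=\langle b_i,v\rangle$. Each $U_i$ is convex and $1$-Lipschitz. Its gradient is $1$-Lipschitz, and its Hessian has trace at most $1$ almost everywhere. Set
$$U=\frac1n\sum_{i\in\mathcal D}U_i,\qquad b=\frac1n\sum_{i\in\mathcal D\setminus I}\Pi_\perp b_i,\qquad\hat z_t=z_t-\kappa\chi_tC_tb,\qquad\chi_t=\min(1,ht).$$
The run on $\mathcal D'$ uses its own $U'$ and $b'$, with $\|b-b'\|\le2/n$.

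**Stopping rule.** Let $M=8\kappa$, and let $J$ be the first $t\ge0$ at which one of the following holds:

- (a) $\|v_t\|>M$;
- (b) $\|e(\Phi^{-1}(\hat z_t))\|>N^{-17}C_t$;
- (c) $\|\hat z_t\|>N^2/4$;
- (d) $t\ge T'-m$;
- (e) $d>4\kappa$ and $t=m+1$.

The stage ends at time $\min(J+m,T')$. For both datasets, $J$ is the same function of the path $(v_t,\hat z_t)$.

### D.2 Reduction to Two Independent Processes

Define the *ideal process*, from the same starting point, by
$$v_{t+1}=\frac{v_t-\eta\nabla U(v_t)+s\sqrt h\,\Pi_E\xi_t}q,\qquad z_{t+1}=z_t+C_t(-\eta b+s\sqrt h\,\Pi_\perp\xi_t).\tag{D.3}$$
Its two components are independent.

**Lemma D.1.** *The real and ideal paths, stopped at $J$, are $N^{-14}$-close.*

*Proof.* Whenever $\|v_t\|\le M$, we have $\|\Phi(w_t)-\hat z_t\|\le9\kappa C_t$, and so
$$\|e(w_t)-e(\Phi^{-1}(\hat z_t))\|\le N^{-18}C_t.\tag{D.4}$$

Let $t<J$. Then $\|w_t\|\le2(2M+\kappa+N^2/4)\le N^2$, so $w_t\in\mathcal B$. Each inactive residual therefore keeps its sign, and its gradient is clipped. For active $i$, (D.2) and (D.4) give $|r_i(w_t)/C_t-\langle A_i,v_t\rangle|\le2N^{-17}$. Also, $\|\Pi_\perp A_i\|/\|A_i\|\le N^{-19}$. By (D.1),
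$$\|G_t-\nabla U(v_t)-b\|\le N^{-16}.$$

Since $\eta\le s\sqrt h$, the real step is (D.3) with $\xi_t$ replaced by $\xi_t+\varphi(\xi_t)$. Here $\varphi$ depends on the past, is $N^{-30}$-Lipschitz, and has $\|\varphi(0)\|\le2N^{-16}$. At the point $\xi+\varphi(\xi)$, the log density ratio to a standard Gaussian is
$$\langle\xi,\varphi(\xi)\rangle+\tfrac12\|\varphi(\xi)\|^2-\ln\det(\mathrm{Id}+\nabla\varphi(\xi))=O(N^{-16})(1+\|\xi\|^2).$$
By Lemma B.1 and $p\le N$, each step is $O(N^{-15})$-close to the ideal one. Compose at most $N$ steps. □

### D.3 Privacy of One Stage

**Lemma D.2.** *From every starting state, the laws of the end state under $\mathcal D$ and $\mathcal D'$ are $O(a)$-close.*

*Proof.* We first compare the laws of $(J,v_J,\hat z_J)$. By Lemma D.1, it suffices to do so for the ideal processes.

**The component in $E^\perp$.** We have
$$\hat z_{t+1}-\hat z_t=C_t\big(-\kappa(h+q\chi_{t+1}-\chi_t)\,b+s\sqrt h\,\Pi_\perp\xi_t\big).$$
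The factor $h+q\chi_{t+1}-\chi_t$ lies in $[0,2h]$ and vanishes for $t\ge1/h$. The two laws of the entire path $\hat z$ are thus $O(\kappa/(ns))$-close.

Condition on this path. Rules (b)–(e) then reduce to a fixed time $t^*$, the same for both datasets. It remains to compare $(J,v_J)$, and we may assume $d\ge1$ and $J\ge1$.

**The component in $E$.** If $d>4\kappa$, then $J\le m+1$, and Gaussian composition gives $O(\kappa\sqrt\ell/(ns))$-closeness.

Suppose $d\le4\kappa$. Let $\nu=s\sqrt h/q$, so that $1\le M/\nu\le N^3$. For $\|v\|\le2M$, set
$$W(v)=\frac q{s^2}\Big(\kappa U(v)-\frac{\|v\|^2}2\Big),$$
and extend $W$ to $E$ by projecting onto that ball. From a point $x$ with $\|x\|\le M$, the ideal step is $y=x-\nu^2\nabla W(x)+\nu\xi$, with $\xi$ standard Gaussian in $E$.

Compare this step with the kernel of Lemma C.1 for $W$. Up to sign and an additive constant, their log density ratio is
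$$W(y)-W(x)-\langle\nabla W(x),y-x\rangle=O(\kappa/s^2)\|y-x\|^2=O(\eta)(1+\|\xi\|^2).$$
The first estimate uses smoothness when $\|y-x\|\le M$, and otherwise the fact that $W$ is $O(\kappa/s^2)$-Lipschitz. The second uses $\eta^2\le s^2h$. By Lemma B.1, each step is $O(\kappa\eta)$-close to the reversible one. The stopped paths are then $O(\kappa\eta\sqrt T)$-close, and $\kappa\eta\sqrt T\le\kappa/n\le a$.

Apply Lemma C.1 to the reversible chains of the two datasets, with $\bar W=O(\kappa^2/s^2)$ and $\gamma=O(\kappa^2/(ns^2))$. Since $\ell\le s^{-2}$, it gives closeness
$$O\Big(\frac{\kappa^2\ell}{ns^2}\Big(\frac{\kappa^2}{s^2}+\kappa\ell\Big)\Big)=O(a).$$
Combining these comparisons shows that the real laws of $(J,v_J,\hat z_J)$ are $O(a)$-close.

**The final steps.** Condition on a common value of this triple. The two runs are at points whose difference $y=w_J'-w_J$ satisfies $\|y\|\le4\kappa C_J/n$. If $J=0$, then $y=0$. If $J>0$, at least $m$ steps remain.

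In either case, the process $w'_{J+j}-(1-\chi_j)y$ starts at $w_J$ and agrees with $w'$ at the end of the stage. By (D.1), the averaged clipped gradient is $2$-Lipschitz in $w$. From a common current point, the conditional means of this process and of $w$ therefore differ by at most
$$(h+2\eta)\|y\|\mathbf 1\{j<1/h\}+2\eta C_{J+j}/n=O(\kappa^2hC_{J+j}/n).$$
The noise has scale $s\sqrt h\,C_{J+j}$. Composing at most $m$ steps gives closeness $O(\kappa^2\sqrt\ell/(ns))=O(a)$. □

### D.4 Number of Stages

**Lemma D.3.** *Let $I^+$ be the active set at the end of a stage, measured in the units of the next stage. From every starting state,*
$$\mathbb E\big[2^{|I^+|}\mathbf 1\{\text{the run is unfinished}\}\big]\le\tfrac23\,2^{|I|}.$$

*Proof.* Let $\mathcal G$ be the event that $\|\xi_t\|\le N$ at all remaining steps. It fails with probability at most $e^{-N^2/4}$. On $\mathcal G$,
$$\|w_t-w_j\|\le2N^{3/2}C_j\qquad(t\ge j).\tag{D.5}$$
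In particular, the path stays in $\mathcal B$ and rule (c) never applies. After at least $m$ steps, every inactive record is still inactive, so $I^+\subseteq I$. Rule (d) finishes the run. We consider the other rules when (d) does not hold.

**Rule (e) without (a).** The map $v\mapsto(v-\eta\nabla U(v))/q$ is bi-Lipschitz. By the trace bound, its Jacobian determinant is at least $q^{-d}(1-\eta)\ge e^{hd/2}$ when $d>4\kappa$. Adding independent noise cannot increase the supremum of a density. For the ideal process, this gives
$$\mathbb P(\|v_{m+1}\|\le M)\le(M/\nu)^de^{-hdm/2}\le N^{-27}.$$
By Lemma D.1, this case has real probability at most $2N^{-14}$.

**Rule (a).** Let $u=v_J/\|v_J\|$. During the next $m$ steps, the drift is at most $\kappa C_J$. The noise along $u$ is a centered Gaussian with variance at most $C_J^2$, so it exceeds $-5C_J$ except with probability $10^{-5}$. When it does, and $\mathcal G$ holds,
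$$\langle u,\Phi(w_{J+m})\rangle\ge(8\kappa-\kappa-5-1)C_J\ge C_J.$$
As $\|A^\dagger\|\le N^{20}$, we obtain $\|r_I(w_{J+m})\|\ge N^{-20}C_J$.

**Rule (b) without (a).** On $\mathcal G$, (D.4) and (D.5) give
$$\|r_I(w_{J+m})\|\ge\|e(w_{J+m})\|\ge(N^{-17}-N^{-18}-4N^{-37/2})C_J\ge N^{-20}C_J.$$

In the last two cases, some active residual exceeds $N^3C_{J+m}$, because $C_{J+m}\le N^{-60}C_J$. Hence, with probability at least $0.99$, the run finishes or $|I^+|\le|I|-1$. The expectation is at most $(0.5+0.01)2^{|I|}+2^{n+1}e^{-N^2/4}\le\frac232^{|I|}$. □

### D.5 Final Proof Assembly

Let $S$ be the number of stages. Lemma D.3 gives $\mathbb P(S\ge j)\le2^{n+1}(2/3)^{j-2}$.

Let $Z_j$ be the likelihood ratio of the first $j$ revealed states under $\mathcal D$ versus $\mathcal D'$, held constant after time $T$. Since $\alpha a\le1/K$, Lemma D.2 applies at all orders from $2$ to $2\alpha$. Thus, under $\mathcal D$, both $\mathbb EZ_j^{\alpha-1}$ and $\mathbb EZ_j^{2\alpha-2}$ are at most $e^{O(j\alpha^2a^2)}$. By Cauchy–Schwarz, for $K$ large,
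$$\mathbb EZ_S^{\alpha-1}\le\mathbb EZ_{20n}^{\alpha-1}+\sum_{j>20n}\sqrt{\mathbb EZ_j^{2\alpha-2}\;\mathbb P(S\ge j)}\le e^{O(n\alpha^2a^2)}+e^{-n}.$$
As $e^{-n}\le1/n\le na^2$, the revealed states have Rényi divergence $O(\alpha na^2)\le\epsilon$. They include $w_T$, which proves the theorem. □

## E PROOF OF THEOREM 4.1

Let $k=\lceil\mu n\rceil$.

### E.1 Lower Bound

We use a standard packing argument. Take $f(w;x)=\langle w-w_0,x\rangle$ with unit inputs, and assume $w_0=0$. For $y\in[0,1]$, let $\mathcal D_y$ consist of $k$ copies of $(e_1,y)$ and $n-k$ copies of $(e_2,0)$. These datasets are admissible. On $\mathcal D_y$, risk at most $\Delta$ forces $|\langle w,e_1\rangle-y|\le\sqrt{2\Delta/\mu}$.

For output laws $P,Q$ on adjacent datasets and any event $V$, Hölder's inequality gives
$$\ln\frac1{Q(V)}+(\alpha-1)\epsilon\le\lambda\Big(\ln\frac1{P(V)}+(\alpha-1)\epsilon\Big).$$
Apply this $k$ times. Under $\mathcal D_0$, the interval associated with each $y$ has probability at least $\exp(-\lambda^k(1+\alpha\epsilon))$. At least $1/(3\sqrt{2\Delta/\mu})$ of these intervals are disjoint, which gives (2).

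### E.2 Upper Bound

The construction combines inverse sensitivity (Asi & Duchi, 2020) with doubly exponential tails like those of Bun et al. (2018).

**Counting solutions.** Let $\mathcal S$ be the zero set of an admissible dataset. Lemma A.1 gives $\mathcal L(w)\ge\frac\mu2\operatorname{dist}(w,\mathcal S)^2$, while $|r_i(w)|\le\operatorname{dist}(w,\mathcal S)$. Every $w\notin\mathcal S$ therefore has at least $k$ nonzero residuals. Consequently, any $n-k+1$ records determine $\mathcal S$ as their common zero set.

Take a $\beta$-net $\mathcal Y$ of the ball of radius $\sqrt{2/\mu}$ about $w_0$. Each such $\mathcal S$ meets this ball. Assign to it a point $y(\mathcal S)\in\mathcal Y$ within distance $\beta$, so that $\mathcal L(y(\mathcal S))\le\beta^2/2$.

For an arbitrary dataset, let $d(y)$ be the least number of replacements that produce an admissible dataset with $y(\mathcal S)=y$, capped at $k$. This number changes by at most one between adjacent datasets. Since $n-k+1$ records determine $\mathcal S$, at most one $y$ has $d(y)<k/2$, and at most $2^n$ points have $d(y)<k$.

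**The mechanism.** Let $j_0=\lceil\sqrt n\rceil$, and define
$$x_j=\ln2+\epsilon j/4\quad(j\le j_0),\qquad x_{j+1}=(\lambda-n^{-1/4})x_j\quad(j\ge j_0).$$
Choose $\beta$ with $|\mathcal Y|\le e^{x_k/2}$ and $\ln(1/\beta)=\Theta(x_k)$. Output each $y$ with probability $e^{-x_{d(y)}}$, and otherwise output a failure symbol.

The points with $d(y)\ge j_0$ have total mass $o(1)$, so this is a probability distribution for large $n$. On an admissible dataset, it returns $y(\mathcal S)$ with probability $1/2$.

**Privacy.** Let $d,d'$ and $P,Q$ correspond to adjacent datasets. Consider a point with $\min(d,d')\ge j_0$. Its contribution to $\sum P^\alpha Q^{1-\alpha}$ is at most $\exp(-(\alpha-1)n^{-1/4}x_d)$ if $d<k$, and at most $e^{-x_k}$ if $d=k$. By the counts above, these contributions sum to $o(1)$.

At most one point remains, and its likelihood ratio is at most $e^{\epsilon/4}$. Its mass is at most $1/2$ under both laws, so the failure symbol has ratio at most $e^{\epsilon/4}+o(1)$. For large $n$,
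$$\sum P^\alpha Q^{1-\alpha}\le e^{(\alpha-1)\epsilon/4}+o(1)\le e^{(\alpha-1)\epsilon}.$$

Finally, $\ln\ln(2/\beta^2)=(1+o(1))\ln x_k=(1+o(1))\,\mu n\ln\lambda$, which matches (2). □
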